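# The regularized Christoffel function recovers singular supports at optimal rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lasserre and Pauwels showed that thresholding the Christoffel function recovers a full-dimensional support in Hausdorff distance. We extend their theorem to every compactly supported measure, and we determine the optimal rates when the support is a manifold. For a compact $k$-dimensional manifold of smoothness $\beta>1$, a level set of a regularized Christoffel function contains the support and lies within $O(d^{-\beta})$ of it, using moments up to order $2d$. From $n$ sample points the distance is $O((\log n/n)^{\beta/k})$. No method can improve either rate, and without regularization the second is out of reach. For $\beta\ge2$ the level set has the homotopy type of the support, and for analytic manifolds the convergence in $d$ is exponential. A data-driven choice of all parameters attains the sample rate without knowledge of $k$ or $\beta$.

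## 1 Introduction

This paper shows that one polynomial inequality, obtained by inverting a regularized moment matrix, locates a smooth low-dimensional support as accurately as any method can.

Our starting point is the thresholding theorem of Lasserre and Pauwels [10, Theorems 3.9 and 3.12]. Suppose that the support $S$ of $\mu$ is the closure of its interior and that $\mu$ has a density bounded below on $S$. They prove that suitable superlevel sets of the Christoffel function converge to $S$, together with their boundaries. They leave singular measures, intrinsic dimension, statistical efficiency and the calibration of the degree for future work. We address these four questions.

### Contributions

I. We remove the hypotheses on $S$ and $\mu$ from the convergence of the level sets (Theorem 3.1).

II. Our main result, Theorem 3.3, places the level set between a smooth support and a tube of radius $O(d^{-\beta})$ around it. This is far below the scale $1/d$ at which polynomials of degree $d$ localize. The theorem is deterministic and applies to population and empirical measures alike. The resulting rates are optimal up to constants (Theorem 3.7).

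III. We select the degree, the threshold and the regularization from the data. The resulting estimator is consistent for every measure and adapts to dimension and smoothness (Theorem 4.1).

### Comparison with existing literature on set estimation

For full-dimensional supports in $\mathbb R^p$ with a rolling ball condition and density at least $c\,\mathrm{dist}(\cdot,\partial S)^r$, Vu, Bachoc and Pauwels [17] obtain the rate $n^{-(1-\epsilon)/(p+2r+2)}$. They ask for a data-driven tuning.

For singular measures, Marx et al. [12] introduce the regularization used here and locate the support at resolution $O(d^{-1/2})$. Related kernel constructions appear in [5, 14], and measures on algebraic varieties are studied in [2, 7, 15]. Karapetyan et al. [7] ask for thresholds giving Hausdorff convergence in positive codimension. Theorem 3.1 provides them, by a short argument which combines ideas of [10] and [12].

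The rate $(\log n/n)^{\beta/k}$ is known for a different estimator. Aamari and Levrard [1] attain it for integer $\beta\geq2$, with $k$ and $\beta$ known, by solving a nonconvex problem at each sample point. Their output is a union of patches, which does not recover the topology. They prove the lower bound without the logarithm, and Kim and Zhou [8] prove it with the logarithm for $\beta=2$. Divol [6] gives an adaptive estimator for $\beta=2$, and Tang and Yang [16] adapt to smoothness for losses on distributions. To our knowledge, the optimal rate from moments, the optimality of a Christoffel estimator on manifolds, and the adaptation in Theorem 4.1 are new.

The main tool is a tangential Bernstein-type inequality. Without a remainder term, such an inequality holds only on algebraic manifolds [3]. Lemma 6.4 shows that it holds on every smooth manifold with a remainder small enough for the regularization to absorb.

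### Organisation of the paper

Section 2 fixes notation and Section 3 states the main results. Section 4 applies them to support inference without tuning. All proofs are in the Appendix, Section 6.

## 2 Notation, definitions and preliminary results

Let $B_r(x)$ be the closed ball of radius $r$ about $x\in\mathbb R^p$, let $B=B_1(0)$, and let $\sigma$ be Lebesgue measure on $B$. Write $F^r=\{x:\mathrm{dist}(x,F)\le r\}$, and write $d_H$ for the Hausdorff distance. The space $\mathbb R[X]_d$ of polynomials of degree at most $d$ has dimension $s(d)=\binom{p+d}{d}$. We always take $d\ge1$.

The letters $\mu,\nu$ denote probability measures supported in $B_{1/2}(0)$. After rescaling, this only requires a known ball containing the support. Unless stated otherwise, $S=\operatorname{supp}\mu$. The empirical measure of independent points $X_1,\dots,X_n$ with law $\mu$ is $\mu_n$.

Constants $C_p$ depend only on $p$. Constants $c,C$, and the meaning of "large", may also depend on the parameters in the assumptions.

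### The Christoffel function

For a finite, compactly supported measure $\xi$, set
$$\Lambda_{\xi,d}(x)=\min\Big\{\int P^2d\xi:\ P\in\mathbb R[X]_d,\ P(x)=1\Big\}.$$
This is nondecreasing in $\xi$. Let $v_d$ be the vector of monomials of degree at most $d$. If the moment matrix $M_d(\xi)=\int v_dv_d^T\,d\xi$ is invertible, then $\Lambda_{\xi,d}(x)^{-1}=v_d(x)^TM_d(\xi)^{-1}v_d(x)$.

### Empirical mass of balls

Balls form a class of VC dimension $p+1$. The relative deviation inequalities of Vapnik and Chervonenkis [4, Theorem 5.1] therefore give the following. Put $\eta_n=44p\log(n)/n$ for $n\geq2$. With probability at least $1-n^{-2}$, every closed ball $U$ satisfies
$$\mu(U)\le2\mu_n(U)+\eta_n,\qquad \mu_n(U)\le2\mu(U)+\eta_n.\tag{2.1}$$

## 3 The regularized Christoffel function and its empirical counterpart

### 3.1 The estimator

Three positive constants $c_0,c_1,c_2$, depending only on $p$, are fixed in (6.2) and (6.4). Given a degree $d$, a threshold $\tau>0$ and a resolution $\delta\in[0,1/d]$, define
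$$\hat S(\nu,d,\tau,\delta)=\{x\in\mathbb R^p:\ \Lambda_{\nu+\lambda\sigma,d}(x)\ge\tau\},\qquad \lambda=c_1\tau\delta^2d^{p+2}.\tag{3.1}$$
This closed set depends on $\nu$ only through its moments up to order $2d$. For $\delta=0$ it is the estimator of [10]. For $\delta>0$ it is a sublevel set of a sum-of-squares polynomial of degree $2d$. We also write
$$\Theta=\tau^{-1}\sup_{y\in\mathbb R^p}\nu(B_{1/d}(y)).$$

### 3.2 When $\mu$ is arbitrary

**Theorem 3.1.** *Let $d_j\to\infty$, $d_j^p\tau_j\to0$, $(\log\tau_j)/d_j\to0$ and $\delta_j\in[0,1/d_j]$. Set $S_j=\hat S(\mu,d_j,\tau_j,\delta_j)$. Then $d_H(S_j,S)\to0$.*

*Suppose in addition that on each compact subset of $\operatorname{int}S$, the measure $\mu$ dominates a positive multiple of Lebesgue measure. Then $d_H(\partial S_j,\partial S)\to0$.*

The extra condition is void when $\operatorname{int}S=\emptyset$. The thresholding theorems of [10] are a special case with no regularization: their thresholds are $\tau_j=\alpha_j/s(d_j)$, with $\alpha_j\to0$ and eventually $\alpha_j\ge d_j^{-p}$.

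### 3.3 When the support is a manifold

**Assumption 3.2.** Let $1\le k<p$ be an integer, and let $\beta>1$, $\rho\in(0,1]$ and $L>0$. The set $S\subset B_{1/2}(0)$ is compact. For each $x\in S$ there are a $k$-dimensional subspace $T_x$ and a map $\psi_x:T_x\to T_x^\perp$, with $\psi_x(0)=0$ and $D\psi_x(0)=0$, such that
$$S\cap B_\rho(x)=\{x+u+\psi_x(u):u\in T_x\}\cap B_\rho(x).$$
Moreover, one of the following holds for all $x\in S$.

- **(H)** The derivatives of $\psi_x$ of orders $0,\dots,\ell=\lceil\beta\rceil-1$ are bounded by $L$, and the last is $(\beta-\ell)$-Hölder with constant $L$. We set $\varepsilon_d=d^{-\beta}$.
- **(A)** The bounds in (H) hold with $\beta=2$. On $\{|u|\le\rho\}$, the map $\psi_x$ agrees with a holomorphic map bounded by $L$ on the complex ball of radius $2\rho$. We set $\varepsilon_d=e^{-bd}$, where $b=b(\rho,L)>0$ is fixed in Section 6.2.

Every compact $C^\beta$ submanifold of $B_{1/2}(0)$ without boundary, of dimension $k$, satisfies (H) for some $\rho,L$. Every real analytic one satisfies (A).

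**Theorem 3.3.** *Under Assumption 3.2 there are $A\ge1$ and $d_0$, depending only on $p,k,\beta,\rho,L$, with the following property. Let $d\ge d_0$, let $\operatorname{supp}\nu\subset S$, and suppose that*
$$\nu(B_{c_0/d}(x))\ge16\tau\quad\text{for all }x\in S,\qquad A\sqrt\Theta\,\varepsilon_d\le\delta\le1/d.\tag{3.2}$$
*Then $\hat S=\hat S(\nu,d,\tau,\delta)$ satisfies*
$$S\subset\hat S\subset S^\delta,\qquad d_H(\partial\hat S,\partial S)\le2\delta.$$
*If also $\beta\ge2$ and $\delta\le c_2/d$, then $S$ is a deformation retract of $\hat S$.*

To obtain rates we need to bound $\Theta$.

**Assumption 3.4.** For some real $k>0$ and $w\ge1$, we have $w^{-1}r^k\le\mu(B_r(x))\le wr^k$ for all $x\in S$ and $0<r\le1$.

On a manifold as above, this holds whenever $\mu$ has a density bounded above and below with respect to volume. It also covers many fractal and full-dimensional supports.

**Corollary 3.5.** *Under Assumption 3.4, let $\tau=(c_0/d)^k/(64w)$. There is $C$ such that the following holds for large $d$.*

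*(a) $S\subset\hat S(\mu,d,\tau,1/d)\subset S^{C/d}$.*

*(b) If $S$ satisfies Assumption 3.2 and $\delta=C\varepsilon_d$, then the conclusions of Theorem 3.3 hold for $\hat S(\mu,d,\tau,\delta)$, including the retraction when $\beta\geq2$.*

### 3.4 Discrete approximation

**Theorem 3.6.** *Under Assumption 3.4, let $n$ be large and $d=\lfloor c_0(2w\eta_n)^{-1/k}\rfloor$. With probability at least $1-n^{-2}$, Corollary 3.5 holds with $\mu_n$ in place of $\mu$ in the estimator. The Hausdorff error in (b) is then at most*
$$C\Big(\frac{\log n}{n}\Big)^{\beta/k}\ \text{ in case (H)},\qquad C\exp\Big(-c\Big(\frac n{\log n}\Big)^{1/k}\Big)\ \text{ in case (A)}.\tag{3.3}$$

*Remark.* If only the lower bound of Assumption 3.4 holds, then $\Theta\le1/\tau$, and the same proof gives (a) with radius $C\log(d)/d$. In the setting of [17] one may take $k=p+r$. Up to logarithms, this replaces their exponent $1/(p+2r+2)$ by $1/(p+r)$.

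### 3.5 Optimality

We shall also use the doubling condition
$$\mu(B_{4r}(x))\le4^p\mu(B_r(x))\qquad(x\in S,\ 0<r\le r_0).\tag{3.4}$$
On a manifold it holds for some $r_0$ whenever the density is continuous and positive, because the ratio of the two masses tends uniformly to $4^k<4^p$.

Fix $p,k,\beta$. Let $\mathcal P$ be the class of measures satisfying Assumption 3.2(H), Assumption 3.4 and (3.4), where $\rho,r_0$ are fixed small enough and $L,w$ large enough.

**Theorem 3.7.**

*(a) For every $d$, two measures in $\mathcal P$ have the same moments up to order $2d$ and supports at Hausdorff distance at least $cd^{-\beta}$.*

*(b) For large $n$ and every estimator based on $X_1,\dots,X_n$, there is $\mu\in\mathcal P$ for which the Hausdorff error is at least $c(\log n/n)^{\beta/k}$ with probability at least $1/3$.*

*(c) Let $\epsilon>0$. For large $n$ and every degree $d$, there is $\mu\in\mathcal P$ such that, with probability at least $1/2$,*
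$$\inf_{\tau>0}d_H\big(\hat S(\mu_n,d,\tau,0),S\big)\ge c_\epsilon\, n^{-(1+\epsilon)/k}.$$

By (c), the unregularized estimator with a deterministic degree gains no power of $n$ from smoothness.

## 4 Application: support inference without tuning

The following procedure uses only the sample and $p$. Its second step is an instance of Lepski's method [11].

1. Set $\tau=4^p\eta_n$, with $n$ so large that $16\tau\le1$. Let $r_n$ be the smallest $r\geq0$ such that $\mu_n(B_r(X_i))\ge16\tau$ for all $i$. Set $d=\max\{\lceil\log^2n\rceil,\lfloor c_0/(2r_n)\rfloor\}$, omitting the second term if $r_n=0$.
2. For $0\le j\le n$, set $\delta_j=2^{-j}/d$ and $\hat S_j=\hat S(\mu_n,d,\tau,\delta_j)$. Let $J$ be the first $j<n$ with $\hat S_j\not\subset(\hat S_{j+1})^{\delta_j}$, and let $J=n$ if there is none. Return $\tilde S_n=\hat S_J$.

**Theorem 4.1.**

*(a) For every $\mu$, $d_H(\tilde S_n,S)\to0$ almost surely.*

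*(b) Under Assumption 3.4, for large $n$, $d_H(\tilde S_n,S)\le C(\log n/n)^{1/k}$ with probability at least $1-n^{-2}$.*

*(c) If Assumption 3.2 and (3.4) also hold, the bound in (b) improves to (3.3).*

## 5 Conclusion

After regularization, Christoffel thresholding is rate optimal on smooth manifolds, both from moments and from samples, and it can be tuned from the data.

Some questions remain. Manifolds with boundary or self-intersections receive only the general rate of Corollary 3.5(a). We do not treat noise, and we do not claim that the sample rate in case (A) is optimal. The constants have not been optimized, and we have not studied the cost of the inclusion tests in Section 4.

## 6 Appendix

### 6.1 Two preliminary lemmas

Write $\|P\|_*=\max_{|x|\le7/8}|P(x)|$ and $\|P\|_S=\max_S|P|$.

**Lemma 6.1.** *Let $P\in\mathbb R[X]_d$.*

*(a) For every $x$ and $r>0$, $P(x)^2\le C_p(d/r)^p\int_{B_r(x)}P(y)^2dy$.*

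*(b) For $|x|\le3/4$, $y\in\mathbb R^p$ and every unit vector $v$,*
$$|P(x+iy)|\le e^{8d|y|}\|P\|_*,\qquad|\partial_vP(x)|\le8d\|P\|_*,\qquad|\partial_v^2P(x)|\le256d^2\|P\|_*.$$

*Proof.* (a) Expand $P$ in tensor Legendre polynomials on the cube of half-side $r/\sqrt p$ centred at $x$, and apply Cauchy–Schwarz. The orthonormal Legendre polynomials of $[-1,1]$ have modulus at most $1$ at $0$.

(b) Let $f$ be a univariate polynomial of degree at most $d$, bounded by $1$ on $[-a,a]$. Bernstein's classical inequalities give
$$|f(it)|\le\big(|t|/a+\sqrt{1+t^2/a^2}\big)^d\le e^{d|t|/a},\qquad |f'(s)|\le d/\sqrt{a^2-s^2}.$$
Apply these on segments centred at $x$, with $a=1/8$. For the second derivative, apply the last inequality again to $f'$ on $[-1/16,1/16]$. ∎

Needle polynomials are used in [9, 10]. We need a version of Jackson type.

**Lemma 6.2.** *For each integer $m\ge1$ there is a polynomial $\phi_m$ of degree at most $d/4$ with*
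$$\phi_m(0)=1,\qquad|\phi_m(y)|\le\min\Big\{1,\Big(\frac{24m}{d|y|}\Big)^m\Big\}\quad(|y|\le3).$$
*Put $\phi=\phi_{p+2}$ and $W_x(y)=(1+d|y-x|)^2\phi(y-x)^2$. There is $K_1=K_1(p)$ such that, for $|x|\le2$,*
$$\int W_x\,d\nu\le K_1\Theta\tau,\qquad\int W_x\,d\sigma\le K_1d^{-p}.\tag{6.1}$$

*Proof.* For odd $N$, the function $f_N(s)=\sin(N\arcsin s)/(Ns)$ is an even polynomial of degree $N-1$. It satisfies $f_N(0)=1$ and $|f_N(s)|\le\min\{1,1/(N|s|)\}$ on $[-1,1]$. Let $N$ be the largest odd integer with $m(N-1)\le d/4$. Then $N>d/(8m)$, so $\phi_m(y)=f_N(|y|/3)^m$ has the stated properties.

On $B$ we have $W_x(y)\le C_p(1+d|y-x|)^{-p-1}$. Summing over a grid of cubes of diameter $1/d$ gives (6.1). ∎

Set
$$c_1=1/(32K_1).\tag{6.2}$$
With $\lambda$ as in (3.1), write $\Lambda=\Lambda_{\nu+\lambda\sigma,d}$ and $\|P\|^2=\tau^{-1}\int P^2d(\nu+\lambda\sigma)$. Thus
$$\Lambda(x)/\tau=\min\{\|P\|^2:P\in\mathbb R[X]_d,\ P(x)=1\}.$$
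By Lemma 6.1(a) with $r=1/8$, there is $K_2=K_2(p)\geq1$ such that, for $\delta>0$,
$$\|P\|_*\le\frac{K_2}{d\delta}\|P\|.\tag{6.3}$$
Finally, set
$$c_0=\min\{1/300,\ 1/(16K_2)\},\qquad c_2=1/(2560K_2).\tag{6.4}$$

In Sections 6.2 and 6.3, $S\subset B_{1/2}(0)$ is a compact set containing $\operatorname{supp}\nu$.

### 6.2 Lower bound on the Christoffel function on $S$

**Lemma 6.3.** *If $\delta=1/d$, $x\in S$ and $\nu(B_{c_0/d}(x))\ge16\tau$, then $\Lambda(x)\ge\tau$.*

*Proof.* Let $\|P\|\le1$. Some $x'\in B_{c_0/d}(x)$ has $|P(x')|\le1/4$. By Lemma 6.1(b) and (6.3), $|P(x)|\le1/4+8K_2c_0<1$. ∎

Under Assumption 3.2, put $\alpha=\min\{1,\beta-1\}$. For $x\in S$ and a unit vector $u\in T_x$, let
$$g(s)=\psi_x(su),\qquad\gamma(s)=x+su+g(s).$$
Choose $\rho_0\le\min\{\rho/2,1/16\}$, depending only on $\beta,\rho,L$, such that $|g'|\le1/2$ on $[-\rho_0,\rho_0]$. In case (A), require this on the complex disc of radius $2\rho_0$, and set $b=\min\{\rho_0^2,\rho/150\}$.

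Then $\gamma([-\rho_0,\rho_0])\subset S$. Every $x'\in S\cap B_{\rho_0}(x)$ equals $\gamma(s_0)$ for some $u$ and some $0\le s_0\le|x-x'|$.

**Lemma 6.4 (tangential inequality with remainder).** *Under Assumption 3.2, let $d$ be large and $P\in\mathbb R[X]_d$. For $x,x'\in S$ with $|x-x'|\le1/(300d)$,*
$$|P(x)-P(x')|\le\tfrac14\|P\|_S+Cd\,\varepsilon_d\|P\|_*.$$

*Proof.* Write $x'=\gamma(s_0)$ as above.

*Step 1: a holomorphic substitute for the curve.* Let $h=\beta\log(d)/d$ in case (H) and $h=\rho_0^2$ in case (A). For large $d$,
$$1/d\le h\le\rho_0^2,\qquad e^{-dh}\le\varepsilon_d.$$
Let $\mathcal R=\{s+it:|s|\le\rho_0,\ |t|\le h\}$. We construct $\tilde g$, holomorphic near $\mathcal R$ and real on the real axis, such that
$$|\tilde g'|\le1\ \text{ on }\mathcal R,\qquad\Delta:=\max_{[-\rho_0,\rho_0]}|g-\tilde g|\le C\varepsilon_d.\tag{6.5}$$

In case (A), take $\tilde g=g$.

In case (H), fix a real Schwartz function $\chi$ whose Fourier transform is supported in $[-1,1]$ and equals $1$ near $0$. Put $a=\alpha d/(2\beta)$ and $\tilde g=g*(a\chi(a\,\cdot))$. This is an entire function of exponential type at most $a$. The kernel $\chi$ has integral $1$ and all its higher moments vanish. Taylor's formula therefore gives, on $\mathbb R$,
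$$|g-\tilde g|\le Ca^{-\beta},\qquad|g'-\tilde g'|\le Ca^{-\alpha},\qquad|\tilde g''|\le Ca^{1-\alpha}.$$
By Bernstein's inequality for functions of exponential type, $|\tilde g^{(j+1)}|\le Ca^{j-\alpha}$ on $\mathbb R$ for all $j\ge1$, with the same $C$. Summing the Taylor series of $\tilde g'$ at $s$ gives, on $\mathcal R$,
$$|\tilde g'(s+it)-g'(s)|\le Ca^{-\alpha}e^{ah}\le Cd^{-\alpha/2}.$$
This proves (6.5) for large $d$.

*Step 2: bounds on the rectangle.* Set $\tilde\gamma(z)=x+zu+\tilde g(z)$ and $G=P\circ\tilde\gamma$. Let
$$E=(8d\Delta+e^{-dh})\|P\|_*,\qquad H=\|P\|_S+E.$$
Then $E\le Cd\,\varepsilon_d\|P\|_*$. On $[-\rho_0,\rho_0]$, Lemma 6.1(b) gives $|G-P\circ\gamma|\le E$, and hence $|G|\le H$.

On $\mathcal R$ we have $|\tilde\gamma'|\le2$. Hence $|\operatorname{Im}\tilde\gamma(s+it)|\le2|t|$ and $|\operatorname{Re}\tilde\gamma|\le1/2+\Delta+2h\le3/4$. Since $\|P\|_*\le e^{dh}H$, Lemma 6.1(b) yields
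$$|G(s+it)|\le He^{dh+16d|t|}\quad\text{on }\mathcal R.$$

*Step 3: the maximum principle.* Consider $G(z)\exp(18idz-dz^2)$ on the upper half of $\mathcal R$. There the exponential factor has modulus at most $\exp(-17dt-ds^2)$. The product is thus at most $H$ in modulus on the bottom side. On the other three sides it is at most $He^{d(h-t-s^2)}\le H$, because $t=h$ or $s^2=\rho_0^2\ge h$.

By the maximum principle and the symmetry $G(\bar z)=\overline{G(z)}$,
$$|G(z)|\le He^{18d|z|+d|z|^2}\le eH\qquad\text{for }|z|\le1/(19d).$$
The Schwarz lemma gives $|G(s_0)-G(0)|\le(e+1)H\cdot19/300\le H/4$. Therefore $|P(x')-P(x)|\le H/4+2E$. ∎

**Lemma 6.5.** *In the setting of Theorem 3.3, if $A$ and $d_0$ are large enough, then $\Lambda\ge4\tau$ on $S$.*

*Proof.* Let $\|P\|\le1$, and let $x$ maximize $|P|$ on $S$. By (3.2), some $x'\in S\cap B_{c_0/d}(x)$ has $|P(x')|\le1/4$. Lemma 6.4 and (6.3) give
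$$\|P\|_S\le\tfrac14+\tfrac14\|P\|_S+CK_2\,\varepsilon_d/\delta.$$
Condition (3.2) implies $\Theta\ge16$, so $\varepsilon_d/\delta\le1/A$. For large $A$ the last term is at most $1/8$, and then $\|P\|_S\le1/2$. ∎

### 6.3 Upper bound on the Christoffel function outside $S$

If $|x|>2$, the polynomial $y\mapsto(\langle y,x\rangle/|x|^2)^d$ equals $1$ at $x$ and has modulus at most $2^{-d}$ on $B$. Since $\nu(B)\le C_pd^p\Theta\tau$ and $\lambda\le c_1\tau d^p$,
$$\Lambda(x)/\tau\le C_p4^{-d}d^p(1+\Theta)\qquad(|x|>2).\tag{6.6}$$

**Lemma 6.6.** *Let $R=C_p\log(e+\Theta)/d$ with $C_p$ large enough. If $R\le1$, then $\hat S(\nu,d,\tau,\delta)\subset S^R$ for every $\delta\in[0,1/d]$.*

*Proof.* Since $R\le1$, (6.6) excludes the points with $|x|>2$.

Let $|x|\le2$ and $\mathrm{dist}(x,S)>R$. Put $m=\lceil\log(e+4K_1\Theta)\rceil$, so that $R\ge24em/d$. Take $P(y)=\phi(y-x)\phi_m(y-x)$. On $S$ the second factor has modulus at most $e^{-m}$. By (6.1), $\|P\|^2\le K_1\Theta e^{-2m}+c_1K_1<1$. ∎

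**Lemma 6.7.** *In the setting of Theorem 3.3, if $A$ and $d_0$ are large enough, then $\Lambda(x)\le\tau/4$ whenever $\mathrm{dist}(x,S)\ge\delta$.*

*Proof.* By (3.2), $\Theta\le\varepsilon_d^{-2}$, so (6.6) settles the case $|x|>2$.

Let $|x|\le2$ and $t=\mathrm{dist}(x,S)\ge\delta$. Write $x=x_0+tv$, where $x_0\in S$ is a nearest point. The unit vector $v$ is orthogonal to $T_{x_0}$.

Let $m=\lceil\beta\rceil$ in case (H) and $m=\lfloor bd\rfloor$ in case (A). Let $\Psi$ be the Taylor polynomial of $\psi_{x_0}$ at $0$ of degree $m-1$, and let $\pi$ be the orthogonal projection onto $T_{x_0}$. Define
$$q(y)=\big\langle v,\ y-x_0-\Psi(\pi(y-x_0))\big\rangle,\qquad Q(y)=q(y)\,\phi_2(y-x)\,\phi_m(y-x).$$
Then $Q(x)=t$, and $\deg Q\le3d/4$ for large $d$. Writing $r=|y-x|$, we claim that
$$|Q(y)|\le C\varepsilon_d\quad(y\in S),\qquad|Q(y)|\le t+r+1/d\quad(y\in B).\tag{6.7}$$
Observe that $|\pi(y-x_0)|\le r$ for all $y$, and that $|y-x_0|\le2r$ for $y\in S$. Also, $\Psi$ has no constant or linear term.

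*Case (H).* For $y\in S$ we have $|q(y)|\le C|y-x_0|^\beta\le Cr^\beta$. This follows from Taylor's formula if $|y-x_0|\le\rho$, and from boundedness otherwise. For $y\in B$ we have $|q(y)|\le t+r+Cr^2$. Lemma 6.2 gives
$$r^\beta|\phi_m(y-x)|\le Cd^{-\beta},\qquad r^2|\phi_2(y-x)|\le Cd^{-2}.$$
This proves (6.7) for large $d$.

*Case (A).* By Cauchy's estimate, the homogeneous term of degree $j$ of $\psi_{x_0}(u)$ has norm at most $L2^{-j}(|u|/\rho)^j$. For $y\in S$, sum over $j\ge m$ if $|y-x_0|\le\rho$, and over $j<m$ otherwise. In both cases $|q(y)|\le C(2r/\rho)^m$. For $y\in B$,
$$|q(y)|\le t+r+L(r/\rho)^2+L(r/\rho)^m.$$
Moreover,
$$(2r/\rho)^m|\phi_m(y-x)|\le\big(48m/(\rho d)\big)^m\le e^{-m}\le e\,\varepsilon_d.$$
Together with the bound on $r^2|\phi_2(y-x)|$, this proves (6.7) for large $d$.

Now take $P(y)=Q(y)\phi(y-x)/t$. It has degree at most $d$ and $P(x)=1$. Since $t+r+1/d\le(t+1/d)(1+dr)$, (6.1) and (6.7) give
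$$\|P\|^2\le\frac{C\Theta\varepsilon_d^2}{t^2}+c_1K_1\Big(d\delta+\frac\delta t\Big)^2\le\frac C{A^2}+\frac18.$$
This is at most $1/4$ for large $A$. ∎

### 6.4 Proof of Theorem 3.1

Since $\Theta\le1/\tau_j$, Lemma 6.6 gives $S_j\subset S^{R_j}$ for large $j$, with $R_j\to0$.

For the other direction we use Markov's inequality, as in [12]. On $S$, the function $1/\Lambda_{\mu,d}$ is the sum of squares of an $L^2(\mu)$-orthonormal basis of the restrictions of $\mathbb R[X]_d$ to $S$. Its integral is at most $s(d)$. Regularization only increases the Christoffel function, so
$$\mu(S\setminus S_j)\le\tau_js(d_j)\to0.$$
Thus every fixed ball of positive radius centred on $S$ eventually meets $S_j$. The 1-Lipschitz functions $\mathrm{dist}(\cdot,S_j)$ tend to $0$ pointwise on $S$, and hence uniformly. This proves $d_H(S_j,S)\to0$.

For the boundaries, fix $\epsilon>0$ and consider the open set $U=\{x\in S:\mathrm{dist}(x,\partial S)>\epsilon\}$. By the extra hypothesis and Lemma 6.1(a), $\Lambda_{\mu,d}\ge c_\epsilon d^{-p}$ on $U$. So $U\subset S_j$ for large $j$. Every point of $\partial S_j$ is then within $\max\{\epsilon,R_j\}$ of $\partial S$.

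Conversely, let $x\in\partial S$. The ball $B_\epsilon(x)$ contains a point outside $S$, which is eventually outside $S_j$. This ball eventually meets $S_j$ as well, so it meets $\partial S_j$. Hence $\mathrm{dist}(\cdot,\partial S_j)\to0$ on $\partial S$, again uniformly. ∎

### 6.5 Proof of Theorem 3.3

Lemmas 6.5 and 6.7 give $S\subset\hat S\subset S^\delta$.

Let $x\in S$ and let $v\perp T_x$ be a unit vector. Assumption 3.2 implies
$$|\langle v,y-x\rangle|\le C|y-x|^{1+\alpha}\qquad(y\in S).\tag{6.8}$$
If $x+2\delta v$ were within $\delta$ of some $y\in S$, we would get $\delta\le C(3\delta)^{1+\alpha}$. This is false for large $d$. So the segment $[x,x+2\delta v]$ meets $\partial\hat S$. As $\partial S=S$ and $\partial\hat S\subset S^\delta$, the bound on the boundaries follows.

Now let $\beta\ge2$ and $\delta\le c_2/d$. We retract along normals, as in [13]. By (6.8),
$$|x+tv-y|^2\ge t^2+(1-2Ct)|y-x|^2\qquad(y\in S,\ t\geq0).$$
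For large $d$ and $t\le\delta$, the point $x$ is thus the unique nearest point of $S$ to $x+tv$. Every point of $S^\delta$ has this form, so the projection $S^\delta\to S$ is well defined and continuous. It suffices to show that $\hat S$ meets each segment $[x,x+\delta v]$ in an interval, since the straight-line homotopy to the projection then stays in $\hat S$.

Let $(P_i)$ be an orthonormal basis for $\|\cdot\|$, and put $\Phi(t)=(P_i(x+t\delta v))_i$ for $t\in[0,1]$. Then $|\Phi(t)|^2=\tau/\Lambda(x+t\delta v)$. Lemmas 6.5 and 6.7 give $|\Phi(0)|\le1/2$ and $|\Phi(1)|\ge2$. Apply Lemma 6.1(b) and (6.3) to every $P$ of unit norm to get
$$|\Phi''|\le256K_2d\delta\le1/10.$$
Let $D=|\Phi(1)-\Phi(0)|\ge3/2$. Then $|\Phi'|\ge D-1/10$ and $|\Phi|\le D+3/5$ on $[0,1]$. Hence
$$\tfrac12(|\Phi|^2)''\ge(D-1/10)^2-(D+3/5)/10>0.$$
So $|\Phi|^2$ is convex, and $\{|\Phi|\le1\}$ is an interval containing $0$. ∎

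### 6.6 Proof of Corollary 3.5 and Theorem 3.6

Let $\nu=\mu$, or let $\nu=\mu_n$ on the event (2.1). In the second case the choice of $d$ gives $\eta_n\le32\tau$.

For $x\in S$ we have $\mu(B_{c_0/d}(x))\ge64\tau$, and hence $\nu(B_{c_0/d}(x))\ge16\tau$. A ball of radius $1/d$ which meets $S$ lies in a ball of radius $2/d$ centred on $S$. Therefore
$$\Theta\le\Theta_0:=128w^2(2/c_0)^k+32.$$
Part (a) follows from Lemmas 6.3 and 6.6. Part (b) follows from Theorem 3.3 with $\delta=A\sqrt{\Theta_0}\,\varepsilon_d$, because $d\varepsilon_d\to0$. ∎

### 6.7 Proof of Theorem 3.7

Let $\Sigma$ be the unit sphere of $\mathbb R^{k+1}\subset\mathbb R^p$, with uniform probability measure $\omega$. For $f:\Sigma\to\mathbb R$, let $\mu_f$ be the image of $\omega$ under $u\mapsto(1+f(u))u/4$, and let $S_f$ be its support.

If $\|f\|_{C^\beta}$ is below a small constant, then $\mu_f\in\mathcal P$. Indeed, the implicit function theorem and a cutoff give uniform charts. The mass conditions hold because the map is $C^1$-close to a similarity and $k<p$.

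For two such functions,
$$d_H(S_f,S_g)\ge c\max_\Sigma|f-g|.\tag{6.9}$$
This holds because $y\mapsto4|y|-1-g(y/|y|)$ is uniformly Lipschitz near $\Sigma/4$, vanishes on $S_g$, and takes the values of $f-g$ on $S_f$.

**(a)** Let $N=2d+1$ and $f(u)=cN^{-\beta}\operatorname{Re}(u_1+iu_2)^N$. Its $C^\beta$ norm is at most $Cc$. Let $R_\theta$ be the rotation by $\theta$ in the first two coordinates.

For $P\in\mathbb R[X]_{2d}$, the function $\theta\mapsto\int P\circ R_\theta\,d\mu_f$ is a trigonometric polynomial of degree less than $N$. It has period $2\pi/N$, so it is constant. Since $R_{\pi/N}$ carries $\mu_f$ to $\mu_{-f}$, these two measures have the same moments up to order $2d$. Now apply (6.9).

**(b)** We use the empty-cell argument, which [1] suggests for this purpose following [8]. Choose $N\ge cn/\log n$ disjoint caps of $\omega$-measure $a=\log(n)/(2n)$. Their radius $h$ is of order $a^{1/k}$. On each cap place a smooth bump of height $ch^\beta$ with an independent uniform sign, and let $f$ be the sum. Its $C^\beta$ norm is at most $Cc$. Generate the sample from independent $u_1,\dots,u_n$ with law $\omega$.

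The number $Z$ of caps containing no $u_i$ has mean $N(1-a)^n\to\infty$. Since $(1-2a)^n\le(1-a)^{2n}$, its variance is at most its mean. Hence $\mathbb P(Z\ge1)\to1$.

On $\{Z\ge1\}$, condition on the $u_i$ and on every sign except that of the first empty cap. The sample is then fixed, while the support takes two equally likely values at distance at least $ch^\beta$. Any estimator therefore errs by at least $ch^\beta/2$ with probability at least $\mathbb P(Z\ge1)/2\geq1/3$. This bound holds on average over the signs, and so for some fixed choice of signs.

**(c)** The unregularized estimator is affine equivariant, so we dilate by $4$. Its Christoffel function vanishes outside the zero set of any polynomial in $\mathbb R[X]_d$ which vanishes on the sample. In particular $\hat S\subset\mathbb R^{k+1}$, and we work in that space. Fix $m\geq1$ with $(\beta+2m)/(2m+1)\le1+\epsilon$.

*Suppose that $d\ge2m+2$.* Write $y'=(y_2,\dots,y_{k+1})$. Let $\Xi$ be smooth on $\mathbb R^k$, with $\Xi(0)=0$ and $\Xi(z)=|z|^{-2m}$ for $|z|\ge1$. Choose $h$ of order $n^{-1/k}$ with $\omega(|u'|<h)\le1/(2n)$. Define
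$$f(u)=\sqrt{1+ch^\beta\,\Xi(u'/h)}-1,$$
so that $\|f\|_{C^\beta}\le Cc$. With probability at least $1/2$, the sample lies in
$$V=\{y:\ (|y|^2-1)|y'|^{2m}=ch^{\beta+2m}|y|^{2m}\}.$$
In that case $\hat S\subset V$ for every $\tau>0$.

The support contains $e_1=(1,0,\dots,0)$. If $y\in V$ and $t=|y-e_1|\le1/2$, then $3t^{2m+1}\ge c4^{-m}h^{\beta+2m}$. Hence $\mathrm{dist}(e_1,V)\ge c_\epsilon h^{1+\epsilon}$, as required.

*Suppose that $d<2m+2$.* Fix a small $f$ such that no nonzero polynomial of degree at most $4m+2$ vanishes on $S_f$. To find one, perturb finitely many distinct points of $\Sigma$ slightly into a unisolvent set for these polynomials, and let $S_f$ pass through them.

For any sample and threshold, $\partial\hat S$ lies in the zero set of a nonzero polynomial of degree at most $4m+2$. If $M_d(\mu_n)$ is singular, take an element of its kernel. Otherwise take $1/\Lambda_{\mu_n,d}-1/\tau$.

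Suppose that a sequence of such sets converged to $S_f$ in Hausdorff distance. Since $S_f$ has empty interior, each of its points would be a limit of their boundary points. A subsequential limit of the normalized polynomials would then vanish on $S_f$, a contradiction. The error is therefore bounded below by a positive constant. ∎

### 6.8 Proof of Theorem 4.1

The sets $\hat S_j$ decrease with $j$. By the definition of $J$,
$$\tilde S_n\subset\hat S_j\subset(\tilde S_n)^{2\delta_j}\qquad(j\le J).\tag{6.10}$$
For (a) and (b) it thus suffices to bound $d_H(\hat S_0,S)$.

**(a)** We have $\Theta\le n$ and $d\ge\log^2n$. Lemma 6.6 gives $\hat S_0\subset S^{C_p/\log n}$ for large $n$.

Let $U$ be a ball of radius $\epsilon\in(0,1]$ centred on $S$. Almost surely, $\mu_n(U)\ge\mu(U)/2>0$ for large $n$. If $c_0/d\ge r_n$, Lemma 6.3 puts every sample point in $\hat S_0$.

Otherwise $d=\lceil\log^2n\rceil$. Partition $U$ into at most $C_pd^p$ pieces of diameter at most $c_0/d$. For large $n$, one piece has empirical mass at least $16\tau$. By Lemma 6.3 its sample points belong to $\hat S_0$.

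In both cases $\hat S_0$ meets $U$. Taking finite covers of $S$ by such balls, with radii tending to $0$, proves (a).

**(b)** Work on the event (2.1). By Assumption 3.4, $c\eta_n^{1/k}\le r_n\le C\eta_n^{1/k}$, and every point of $S$ is within $C\eta_n^{1/k}$ of the sample. For large $n$ it follows that $d=\lfloor c_0/(2r_n)\rfloor$, that $d$ is of order $\eta_n^{-1/k}$, and that $\Theta\le C$. Lemmas 6.3 and 6.6 give
$$\{X_1,\dots,X_n\}\subset\hat S_0\subset S^{C/d},$$
which proves (b).

**(c)** Remain on the same event. We first show that every point of $S$ is within $r_n$ of the sample.

For large $n$, every point of $S$ is within $\rho_0$ of a sample point, and so is joined to it by a path in $S$. If the claim failed, some $x\in S$ would therefore be at distance exactly $r_n$ from the sample. The ball $B_{r_n/2}(x)$ would contain no sample point, so its $\mu$-mass would be at most $\eta_n$. The ball $B_{2r_n}(x)$ would contain some $B_{r_n}(X_i)$. By (2.1) and (3.4),
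$$16\cdot4^p\eta_n\le\mu_n(B_{2r_n}(x))\le(2\cdot4^p+1)\eta_n,$$
a contradiction.

Since $c_0/d\ge2r_n$, the mass condition in (3.2) follows. Let $j_*$ be the largest $j\geq0$ with $\delta_j\ge A\sqrt\Theta\,\varepsilon_d$. For large $n$ it exists, and $j_*\le\log_2(1/\varepsilon_d)\le d\le n$. Theorem 3.3 gives $S\subset\hat S_j\subset S^{\delta_j}$ for all $j\le j_*$.

Consequently $\hat S_j\subset(\hat S_{j+1})^{\delta_j}$ for $j<j_*$, so $J\ge j_*$. By (6.10),
$$d_H(\tilde S_n,S)\le2\delta_{j_*}\le4A\sqrt\Theta\,\varepsilon_d.$$
As $\Theta\le C$ and $d$ is of order $(n/\log n)^{1/k}$, this is (3.3). ∎
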